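# State coordinates in sequential feedback optimization, with application to wind farm control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential feedback optimization obtains the steady-state sensitivity of a plant by linearizing its model at the current state. That state is not an equilibrium, so the controller depends on the coordinates in which the model is written. This paper determines that dependence. The coordinates act as a hidden proportional gain, which can destabilize the optimum at any fixed step size. Only one skew-symmetric part of this gain is intrinsic, and it measures the cost difference between running a slow input cycle forward and backward. Under nondegeneracy and dimension conditions, a single disturbance-independent change of coordinates removes the first-order effect of the plant transient at every operating point if and only if this part vanishes. For the classical row of $N$ actuator-disk turbines modeled in wind speeds, the best closed-loop time constant over all gain matrices and relinearization periods is $(0.211\ldots+o(1))N^3$. For the same row modeled in cubed wind speeds, the algorithm reaches accuracy $\varepsilon$ from every initial condition in $3N+O(\log\log(1/\varepsilon))$ steps.

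## 1 Introduction

Feedback optimization (FO) steers a stable plant to an economically optimal equilibrium by running a gradient iteration on measured outputs [5]. The iteration needs the sensitivity of the steady-state output to the input. In a wind farm, this sensitivity is defined through a large nonlinear flow model and changes with the operating point.

Huang and Grammatico [1] therefore linearize the model at the current state and use the static gain of the linearization. Their sequential FO (SFO) algorithm does so at every step, and their multi-timescale variant does so every $T$ steps.

A model can be written in many equivalent ways. A flow, for example, can be described by wind speeds, dynamic pressures or energy fluxes. At an equilibrium, these descriptions give the same static gain. During a transient they need not, so one plant gives rise to a whole family of SFO controllers.

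This paper asks how much the members of that family can differ, and when one of them is insensitive to the transient.

### 1.1 Related work

**Sequential Linearization.** The same gradient estimate is used in process control [4]. The analysis in [1], and in its hybrid and stochastic extensions [2], [3], bounds the estimation error by a Lipschitz constant times the distance from steady state. Slow initial progress is observed in [2] and tentatively attributed to this error. To our knowledge, its dependence on the state coordinates has not been studied, and no gain-independent limit on the speed of SFO is known.

**Timescale Separation.** The effect of the transient is usually controlled by a small gain [6], [7]. A dominance condition, which strong regularization enforces, gives stability for all gains in continuous time [8]. A model-based estimator can also compensate for the transient [9]. Here neither the cost nor the structure of the controller is changed, and the conditions obtained are necessary and sufficient.

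**Coordinates and Invariants.** Coordinates are known to affect other methods that linearize along a trajectory, such as the extended Kalman filter [10]. The symmetric matrix in our transformation law plays the role of the quadratic cost rotation in economic model predictive control [11]. Our invariant is a geometric phase of the kind known for slowly driven dissipative systems [12], [13]. The eigenvalue estimate in Appendix C follows an idea of Kahan [14].

**Wind Farm Control.** The optimal steady state of a row of actuator disks is classical [15], [16], and we use the dynamic programming recursion of [16]. Our results concern how fast feedback finds this state.

### 1.2 Contributions

The paper makes three contributions.

**Classification of the Closed Loops:** We compute the first-order error of the SFO gradient in any coordinates and find every value it can take (Theorem 3.2). We also show how it limits the convergence rate independently of the gain (Theorem 3.5).

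**Lag-Free Coordinates:** We characterize, by an input-output property, the plants for which one coordinate system cancels this error for all inputs and disturbances (Theorem 4.2).

**Sharp Rates for a Turbine Row:** We prove a cubic law with its exact leading constant for the wind-speed model (Theorem 5.1). For the cubed-speed model we prove global convergence in linear time (Theorem 5.2).

Section 2 states the problem. Sections 3 and 4 treat one operating point and all operating points, respectively. Section 5 studies the turbine row, and Section 6 concludes. Proofs are in the appendices.

**Notations.** The symbol $\nabla$ denotes the Jacobian of a map or the column gradient of a scalar function. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The relation $X\succ0$ means that $X$ is symmetric positive definite. Smooth means $C^\infty$.

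## 2 Problem formulation

Consider the plant
$$x^+=f(x,u)+G_1w,\qquad y=g(x,u)+G_2w,\tag{1}$$
with state $x\in\mathbb R^n$, input $u\in\mathcal U\subset\mathbb R^p$, constant unknown disturbance $w\in\mathcal W\subset\mathbb R^{n_w}$, and cost $J(u,y)$. As in [1], the state is available for linearization.

**Assumption 2.1.** The sets $\mathcal U$ and $\mathcal W$ are compact and convex, and $\mathcal U$ has nonempty interior. The maps $f,g,J$ are smooth, and $\|\nabla_xf\|\le\rho_f<1$ on $\mathbb R^n\times\mathcal U$.

The plant then has a unique steady state $\phi(u,w)$, which is smooth in $(u,w)$. We suppress $w$ until Section 4. With $c(x,u):=J(u,g(x,u)+G_2w)$, the goal is to solve
$$\min_{u\in\mathcal U}\ \tilde J(u):=c(\phi(u),u).\tag{2}$$
A *regular optimum* is an interior point $u^*$ with $\nabla\tilde J(u^*)=0$ and $Q:=\nabla^2\tilde J(u^*)\succ0$.

At the steady state $(\phi(u),u)$, put $A:=\nabla_xf$, $B:=\nabla_uf$, and
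$$S(u):=(I-A)^{-1}B=\nabla\phi(u),\qquad\lambda(u):=(I-A)^{-\top}\nabla_xc.\tag{3}$$
The *costate* $\lambda$ is the multiplier of the steady-state constraint. It is nonzero whenever $\nabla_xc\ne0$, as is typical for economic costs.

SFO uses the sensitivity
$$\widetilde{\nabla h}(x,u)=\nabla_xg\,(I-\nabla_xf)^{-1}\nabla_uf+\nabla_ug,\tag{4}$$
with all derivatives taken at the current point $(x,u)$.

## 3 Sequential FO in general coordinates

### 3.1 Algorithm design

A *chart* is a smooth diffeomorphism $z=\psi(x)$ from a neighborhood of the steady states under consideration onto an open subset of $\mathbb R^n$. Rewrite (1) in the variable $z$ and apply (4) to the new model. The chain rule gives
$$\widetilde{\nabla h}_\psi=\nabla_xg\,\big(\nabla\psi(x^+)^{-1}\nabla\psi(x)-\nabla_xf\big)^{-1}\nabla_uf+\nabla_ug.\tag{5}$$
This is well defined near the steady states. It equals (4) if $x^+=x$ or if $\psi$ is affine.

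> **Algorithm 1** (SFO in the chart $\psi$)
>
> **Offline phase:** Choose a gain matrix $\Gamma\succ0$ and a period $T\ge1$.
>
> **Online phase (at each time step $k$):**
> 1. Apply $u_k$, and measure $y_k$ and $x_{k+1}$.
> 2. If $T$ divides $k$, let $H$ be (5) evaluated at $(x,u,x^+)=(x_k,u_k,x_{k+1})$.
> 3. Set $u_{k+1}=\mathrm{proj}_{\mathcal U}\big(u_k-\Gamma[\nabla_uJ(u_k,y_k)+H^\top\nabla_yJ(u_k,y_k)]\big)$.

The algorithm does not use $w$. For $\psi=\mathrm{id}$ and $\Gamma=\alpha I$, it reduces to the two algorithms of [1]. We take $T=1$ unless stated otherwise, and denote the bracket in step 3 by $\Psi_\psi(x_k,u_k)$.

### 3.2 Stability analysis

The first lemma identifies the leading error of the gradient estimate as the derivative of the costate.

**Lemma 3.1.** *Let Assumption 2.1 hold. Define $\lambda_\psi:=\nabla\psi^{-\top}\lambda$ and $P_\psi:=\sum_i(\lambda_\psi)_i\nabla^2\psi_i$, with the derivatives of $\psi$ taken at $\phi(u)$. Then*
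$$\Psi_\psi(x,u)=\nabla\tilde J(u)+K_\psi(u)(x^+-x)+O(\|x-\phi(u)\|^2),\tag{6}$$
*where*
$$K_\psi=-(\nabla_u\lambda_\psi)^\top\nabla\psi=-(\nabla_u\lambda)^\top+S^\top P_\psi.\tag{7}$$

We call $K_\psi$ the *lag matrix*. Since the controller sums its increments, the middle term of (6) acts near an optimum as the state feedback $-\Gamma K_\psi x$. Thus SFO is a proportional-integral controller whose proportional gain depends on the chart.

The matrix $P_\psi$ is symmetric, so
$$\Omega:=K_\psi S-(K_\psi S)^\top=S^\top\nabla_u\lambda-(\nabla_u\lambda)^\top S\tag{8}$$
is the same in every chart.

At a regular optimum, write $K=K_\psi(u^*)$. The linearized closed loop is
$$\nu=(A-I)(\delta x-S\delta u),\qquad\delta u^+=\delta u-\Gamma(Q\delta u+K\nu),\qquad\delta x^+=\delta x+\nu.\tag{9}$$
Its matrix $M$ satisfies
$$M=\begin{bmatrix}I-\Gamma(Q+KB)&\Gamma K(I-A)\\B&A\end{bmatrix},\qquad(I-M)^{-1}=\begin{bmatrix}I\\S\end{bmatrix}Q^{-1}\begin{bmatrix}\Gamma^{-1}&K\end{bmatrix}+\begin{bmatrix}0&0\\0&(I-A)^{-1}\end{bmatrix}.\tag{10}$$
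The second formula follows by solving (9) for $(\delta u,\delta x)$ in terms of their increments.

**Theorem 3.2.** *Let Assumption 2.1 hold, and let $u^*$ be a regular optimum at which $\lambda\ne0$ and $S$ has full column rank.*

1. *A matrix $K$ is the lag matrix at $u^*$ of some chart if and only if $KS-(KS)^\top=\Omega$. The chart can be taken to be a diffeomorphism of $\mathbb R^n$, arbitrarily $C^1$-close to the identity, in which the plant is still a contraction.*
2. *For every $\Gamma\succ0$, there is such a chart in which the optimum is unstable.*
3. *A chart with $K_\psi(u^*)=0$ exists if and only if $\Omega(u^*)=0$. In that chart, for every $\Gamma$, the eigenvalues of $M$ are those of $I-\Gamma Q$ and those of $A$.*
4. *If $p=1$ and $(A,B)$ is controllable, the characteristic polynomials of $M$ over all charts are exactly the real monic polynomials $\chi$ of degree $n+1$ with $\chi(1)=\Gamma Q\det(I-A)$.*

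**Remark 3.3.** In part 3, local exponential stability holds for exactly the gains allowed by gradient descent on $\tilde J$, however slow the plant is. Part 2 does not conflict with [1], whose stability condition involves Lipschitz constants of $\nabla f$ that change with the chart.

When $\Omega\ne0$, the lag can restrict the step size in all charts at once.

**Example 3.4.** Let $n=p=2$, let $\Sigma$ be the rotation by $\pi/2$, and let $0$ be interior to $\mathcal U$. Take $x^+=Ax+Bu$ and $y=x$, with $A=\Sigma/2$ and $B=I-A$. For $\omega>0$ and $\lambda_0\neq0$, take
$$J(u,y)=\tfrac12\|u\|^2+(\lambda_0+\omega\Sigma u)^\top B(y-u).$$
Then $S=Q=I$, $u^*=0$ and $\lambda(u)=\lambda_0+\omega\Sigma u$. Every lag matrix has the form $\omega\Sigma+P$ with $P$ symmetric. For $\Gamma=\alpha I$, (10) gives
$$\operatorname{tr}M=2-2\alpha-\alpha(\omega+\operatorname{tr}P),\qquad\operatorname{tr}(I-M)^{-1}=\tfrac2\alpha+\operatorname{tr}P+\tfrac85.$$
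If $\rho(M)\le1$, the first trace is at least $-4$ and the second is positive. Eliminating $\operatorname{tr}P$ gives $\alpha\omega<8$. Hence SFO is unstable in every chart when $\alpha\ge8/\omega$, whereas gradient descent converges for all $\alpha\in(0,2)$.

### 3.3 Convergence rate

A chart can also make a stable loop slow. Let $M_T$ be the Jacobian at the optimum of the closed-loop map over one period. Define the *time constant*, in plant steps, by
$$\tau(\Gamma,T):=-T/\ln\rho(M_T),$$
with $\tau=\infty$ if $\rho(M_T)\ge1$ and $\tau=0$ if $\rho(M_T)=0$. If all small initial errors are reduced by a factor $Ce^{-k/\tau'}$ in $k$ steps, then $\tau'\ge\tau$. This follows by differentiating the iterates at the equilibrium.

**Theorem 3.5.** *Let Assumption 2.1 hold. Suppose that, at a regular optimum, $K_\psi=S^\top W$ with $W\succ0$, and that $\hat A:=W^{1/2}AW^{-1/2}$ has norm less than one. Put*
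$$\sigma:=\rho(Q^{-1}K_\psi S),\qquad\kappa:=\frac1{1-\|\hat A\|},\qquad\mu_0:=\tfrac12+6\kappa\|W^{1/2}BQ^{-1/2}\|^2.$$

1. *If $T=1$ or $J$ is affine, then for every $\Gamma\succ0$,*
$$\tau(\Gamma,T)\ge\sigma-\sqrt2\,T\,\Big\|\sum_{l\ge1}\hat A^{\,lT}\Big\|_F.$$
2. *For every $\mu>\mu_0$,*
$$\tau(Q^{-1}/\mu,1)\le\frac{\sigma+\mu+2\kappa}{1-\mu_0/\mu}.$$

The mechanism is as follows. In slow motion $x^+-x\approx S(u^+-u)$, so the lag term in (6) opposes the movement of the input. The effective gain is about $(\Gamma^{-1}+K_\psi S)^{-1}$, which saturates as $\Gamma$ grows.

## 4 Lag-free coordinates for all operating points

The chart in part 3 of Theorem 3.2 is fitted to one optimum, which depends on the unknown disturbance. We now ask for one chart that works for all $(u,w)$.

**Assumption 4.1.** On $\mathcal U\times\mathcal W$, the map $\phi$ is injective, its Jacobian in $(u,w)$ has full column rank, and $\lambda\ne0$. Moreover, $n\ge2(p+n_w)+1$.

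The dimension condition suits flow models with many states and few inputs and inflow parameters.

For a smooth $1$-periodic curve $\gamma$ in $\mathcal U$, apply the input $u_k=\gamma(k/L)$ and let $(y_k)$ be the unique $L$-periodic response. Define the cost of one cycle by
$$C_L(\gamma):=\sum_{k=0}^{L-1}J(u_k,y_k),$$
and write $\gamma^-(t):=\gamma(-t)$ for the reversed cycle.

**Theorem 4.2.** *Under Assumptions 2.1 and 4.1, the following statements are equivalent.*

1. *There is a chart on a neighborhood of $\phi(\mathcal U\times\mathcal W)$ such that, for all $(u,w)$,*
$$\Psi_\psi(x,u)=\nabla_u\tilde J(u,w)+O(\|x-\phi(u,w)\|^2).$$
2. *$\Omega(u,w)=0$ on $\mathcal U\times\mathcal W$.*
3. *For every $w$ and every $\gamma$, $\lim_{L\to\infty}\big(C_L(\gamma)-C_L(\gamma^-)\big)=0$.*

*In particular, all three hold when $p=1$.*

**Remark 4.3.** Statement 3 involves only inputs and outputs. When it holds, the eigenvalues of controller and plant separate at every regular optimum, for every disturbance and gain. The proof constructs the chart from $\phi$ and $\lambda$, so in general it is an existence result. In the next section, a chart that is lag-free at the optimum for every inflow is available in closed form.

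## 5 Application to wind farm control

### 5.1 Flow dynamics and problem formulation

Consider $N\ge2$ aligned actuator disks without wake recovery [15], [16]. Number them from downstream ($j=1$) to upstream ($j=N$). Let $x_j>0$ be the wind speed arriving at turbine $j$, and let $u_j=1-2a_j$, where $a_j$ is its axial induction factor. One time step is the travel time between neighbors, taken to be constant. With inflow speed $w>0$ and normalized powers $y_j$, the model is
$$x_N^+=w,\qquad x_{j-1}^+=u_jx_j\quad(2\le j\le N),\qquad y_j=C_P(u_j)x_j^3,\tag{11}$$
where $C_P(s)=\frac12(1-s)(1+s)^2$.

The cost is $J=-\sum_jy_j$, and $\mathcal U=[\frac14,\bar u]^N$ with $\frac{2N-1}{2N+1}<\bar u<1$. Assumption 2.1 holds with $\rho_f=\bar u$. The optimum is $u_j^*=\frac{2j-1}{2j+1}$.

We compare the charts $z_j=x_j^\beta$. Up to constant factors, the exponents $\beta=1,2,3$ give wind speed, dynamic pressure and energy flux.

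### 5.2 Convergence results

**Theorem 5.1.** *Apply Algorithm 1 to (11) in the chart with exponent $\beta\in(0,3)$. For every $\Gamma\succ0$ and every $T\ge1$,*
$$\tau(\Gamma,T)\ge\frac{3-\beta}{10}N^3-N\sqrt{\min\{T,N\}}.\tag{12}$$
*Moreover, as $N\to\infty$,*
$$\inf_{\Gamma\succ0,\ T\ge1}\tau(\Gamma,T)=\Big(\frac{8(3-\beta)}{9\zeta^2}+o(1)\Big)N^3,\tag{13}$$
*where $\zeta=2.9025\ldots$ is the first positive zero of the Bessel function $J_{1/3}$. For $\beta=1$, the constant is $0.211\ldots$.*

The search direction vanishes at the optimum, so a gain that depends smoothly on $(x,u)$ has the same linearization as a constant gain. Theorem 5.1 therefore covers such gains. It also covers the cost $(\sum_jy_j/P^{\rm ref}-1)^2$ of [1], without regularization and with $P^{\rm ref}$ above the maximal steady-state power. That cost only multiplies the direction by a factor that is positive at the optimum.

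**Theorem 5.2.** *Apply Algorithm 1 to (11) in the chart with exponent $\beta=3$, with $T=1$ and $\Gamma=\operatorname{diag}\big(\frac{2j-1}{2x_j^3}\big)$ evaluated at the current state. Let $u(k)$ be the input at time $k$. For every $w>0$, every positive initial state and every $u(0)\in\mathcal U$,*
$$\|u(3N+3+k)-u^*\|_\infty\le2^{-2^k}\qquad\text{for all }k\ge0.$$

For example, take $N=12$ and $T=1$. In wind speeds, the slowest mode needs more than $333$ steps to decay by a factor $e$, whatever the gain. In cubed speeds, the input error is below $10^{-9}$ after $44$ steps.

**Remark 5.3.** Lemma 3.1 explains the gap. In cubed speeds, the costate at turbine $j$ is minus the efficiency of turbines $1,\dots,j$. The optimum maximizes all these efficiencies simultaneously, so the costate is stationary there and the lag matrix is zero. In wind speeds, the costate carries the extra factor $3x_j^2$, which moves with every upstream input.

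## 6 Conclusion

The state coordinates are a design parameter of sequential feedback optimization. They can decide stability at a fixed step size, and on a turbine row they change the convergence time from cubic to linear in the number of turbines. The part of the first-order lag that they cannot change is the asymmetry of the cost of slow input cycles.

The results of Sections 3 and 4 concern states near steady state. The lower bounds concern Algorithm 1, not arbitrary controllers. The cubic law is proved for an idealized row without wake recovery, yaw or regularization, and the size of the effect in Navier–Stokes models remains to be determined.

## Appendix A. Proof of Lemma 3.1

First let $\psi=\mathrm{id}$, and put $\mathcal L(x,u,\Lambda):=c(x,u)+\Lambda^\top(f(x,u)-x)$. Subscripts denote partial derivatives. Let $\Lambda(x,u)$ be the solution of $\mathcal L_x=0$. By (4), $\Psi=\mathcal L_u(x,u,\Lambda(x,u))$. At $x=\phi(u)$ we have $\Lambda=\lambda$, and hence $\Psi=\nabla_uc+S^\top\nabla_xc=\nabla\tilde J$.

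Differentiating $\mathcal L_x=0$ in $x$ gives $(I-A)^\top\Lambda_x=\mathcal L_{xx}$ at the steady state. Therefore
$$\Psi_x=\mathcal L_{ux}+B^\top\Lambda_x=\mathcal L_{ux}+S^\top\mathcal L_{xx}.$$
Differentiating $\mathcal L_x(\phi(u),u,\lambda(u))=0$ in $u$ gives
$$\mathcal L_{xx}S+\mathcal L_{xu}=(I-A)^\top\nabla_u\lambda.$$
Thus $\Psi_x=(\nabla_u\lambda)^\top(I-A)$. Since $x^+-x=-(I-A)(x-\phi(u))+O(\|x-\phi(u)\|^2)$, we obtain (6) with $K=-(\nabla_u\lambda)^\top$.

This argument uses only the invertibility of $I-A$, so it applies to the model in any chart. There the state matrix at a steady state is $\nabla\psi\,A\,\nabla\psi^{-1}$ and the costate is $\lambda_\psi$. Also, $z^+-z=\nabla\psi\,(x^+-x)$ up to second-order terms. This proves (6) and the first formula in (7).

Finally, differentiating $\nabla\psi(\phi(u))^\top\lambda_\psi(u)=\lambda(u)$ gives $P_\psi S+\nabla\psi^\top\nabla_u\lambda_\psi=\nabla_u\lambda$. This yields the second formula. ∎

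## Appendix B. Proof of Theorem 3.2

*Part 1.* Necessity is (8). Conversely, let $KS-(KS)^\top=\Omega$ and put $E:=K+(\nabla_u\lambda)^\top$. By (8), $ES$ is symmetric. For a left inverse $R$ of $S$, the matrix
$$P:=R^\top E+E^\top R-R^\top ESR$$
is symmetric and satisfies $S^\top P=E$.

Let $x^*=\phi(u^*)$, and let $b$ be a smooth compactly supported function equal to $1$ near the origin. Define
$$\psi(x):=x+\frac{\lambda(u^*)}{2\|\lambda(u^*)\|^2}\,b\Big(\frac{x-x^*}{\epsilon}\Big)(x-x^*)^\top P(x-x^*).$$
Then $\nabla\psi(x^*)=I$ and $P_\psi=P$, so $K_\psi=K$. Moreover, $\sup\|\nabla\psi-I\|=O(\epsilon)$. For small $\epsilon$, the map $\psi$ is therefore a diffeomorphism of $\mathbb R^n$. The new state Jacobian $\nabla\psi(x^+)\nabla_xf\,\nabla\psi(x)^{-1}$ has norm at most $\rho_f(1+O(\epsilon))<1$.

*Part 2.* Take $P=tI$. By (10), $\operatorname{tr}M$ is affine in $t$ with slope $-\operatorname{tr}(\Gamma S^\top B)$, and
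$$\operatorname{tr}(\Gamma S^\top B)=\operatorname{tr}\big(\Gamma S^\top(I-A)S\big)\ge(1-\rho_f)\operatorname{tr}(\Gamma S^\top S)>0.$$
For large $|t|$ we have $|\operatorname{tr}M|>n+p$. Hence $\rho(M)>1$, and the equilibrium is unstable.

*Part 3.* Apply part 1 with $K=0$. The matrix $M$ is then block triangular.

*Part 4.* For $p=1$, part 1 allows every $K$. A Schur complement in (10) gives
$$\chi(s)=(s-1+\Gamma Q)\det(sI-A)+\Gamma(s-1)K\operatorname{adj}(sI-A)B.$$
By controllability, $K\operatorname{adj}(sI-A)B$ ranges over all real polynomials of degree less than $n$. ∎

## Appendix C. Proof of Theorem 3.5

Use the variables $Q^{1/2}\delta u$ and $W^{1/2}\delta x$, and call them $u$ and $x$. In (9) we may then assume $Q=I$, $K=S^\top$, $A=\hat A$ and $\sigma=\|S\|^2$. The gain becomes $Q^{1/2}\Gamma Q^{1/2}\succ0$, which we again call $\Gamma$.

*Part 1.* Within one period, the input increment $d=-\Gamma(u+K\nu)$ keeps its initial value, and $\nu^+=A\nu+Bd$. Let $A_T$ be the $T$-th power of $A$. Over a full period,
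$$u\mapsto u+Td,\qquad\nu\mapsto A_T\nu+(I-A_T)Sd.$$
In the variables $(u,T\nu)$, this is the one-step recursion with $(A,\Gamma,K)$ replaced by $(A_T,T\Gamma,K/T)$ and with the same $S$.

Apply (10) to these data and conjugate by $\operatorname{diag}((T\Gamma)^{-1/2},T^{-1/2}I)$. This shows that $(I-M_T)^{-1}$ is similar to
$$Z=YY^\top+\begin{bmatrix}0&0\\0&I+F\end{bmatrix},\qquad Y=\begin{bmatrix}(T\Gamma)^{-1/2}\\T^{-1/2}S\end{bmatrix},\qquad F=\sum_{l\ge1}A_T^{\,l}.$$
Let $F_s$ and $F_a$ be the symmetric and skew-symmetric parts of $F$. The lower right block shows that the symmetric part of $Z$ has an eigenvalue at least $\sigma/T+1-\|F_s\|_F$.

Write the complex Schur form of $Z$ as $Z_0+U$, with $Z_0$ diagonal and $U$ strictly upper triangular. Its Hermitian part is $\operatorname{Re}Z_0+(U+U^*)/2$. Its skew-Hermitian part has Frobenius norm $\|F_a\|_F$, so
$$\|(U+U^*)/2\|_F=\|(U-U^*)/2\|_F\le\|F_a\|_F.$$
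Hence $Z$ has an eigenvalue $t$ with
$$\operatorname{Re}t\ge\sigma/T+1-\|F_s\|_F-\|F_a\|_F\ge\sigma/T+1-\sqrt2\|F\|_F.$$

The number $1-1/t$ is an eigenvalue of $M_T$. If $|t|>1$, then
$$-\ln\rho(M_T)\le-\ln(1-1/|t|)\le1/(|t|-1).$$
Thus $\tau\ge T(|t|-1)$, and this is trivially true if $|t|\le1$. Part 1 follows.

*Part 2.* Now $\Gamma=I/\mu$. Put $e:=x-Su$, $D:=I-A^\top A$, and
$$V:=\mu\|u\|^2+\|x\|^2,\qquad\Delta:=2\|u\|^2+e^\top De.$$
Expanding (9) and using $e+\nu=Ae$ gives
$$V^+-V=-\Delta+\|u+S^\top\nu\|^2/\mu.\tag{C.1}$$

Since $I-A=D-(I-A)^\top A$, we have $S^\top\nu=-S^\top De+B^\top Ae$. We also have
$$\|e\|^2\le\kappa\,e^\top De,\qquad\|S\|\le\kappa\|B\|,\qquad S^\top DS=S^\top B+B^\top S-B^\top B.$$
These give $\|S^\top De\|^2\le2\kappa\|B\|^2e^\top De$ and $\|B^\top Ae\|^2\le\kappa\|B\|^2e^\top De$. Consequently, $\|S^\top\nu\|^2\le6\kappa\|B\|^2e^\top De$.

The Cauchy–Schwarz inequality now yields
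$$\|u+S^\top\nu\|^2\le\mu_0\Delta,\qquad V\le\tfrac12(\sigma+\mu+2\kappa)\Delta.$$
By (C.1), $V^+\le(1-2\eta)V$ with $\eta=(1-\mu_0/\mu)/(\sigma+\mu+2\kappa)$. Therefore $\rho(M)\le e^{-\eta}$ and $\tau\le1/\eta$. ∎

## Appendix D. Proof of Theorem 4.2

Put $\theta:=S^\top\lambda$. The second derivatives of $\phi$ are symmetric, so $\Omega=\nabla_u\theta-(\nabla_u\theta)^\top$.

*Equivalence of 2 and 3.* Fix $w$, and write $\phi_k=\phi(u_k)$ and $\lambda_k=\lambda(u_k)$. Contraction gives
$$\|x_{k+1}-\phi_{k+1}\|\le\rho_f\|x_k-\phi_k\|+O(1/L).$$
Thus $x_k-\phi_k=O(1/L)$ uniformly along the periodic response. By (3) and Taylor's formula,
$$c(x_k,u_k)=\tilde J(u_k)-\lambda_k^\top(x_{k+1}-x_k)+O(L^{-2}).$$
Summing by parts over one period gives
$$C_L(\gamma)-\sum_k\tilde J(u_k)=\sum_k(\lambda_k-\lambda_{k-1})^\top\phi_k+O(1/L)=-\oint_\gamma\theta^\top du+O(1/L).$$
The reversed cycle visits the same inputs, so
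$$\lim_{L\to\infty}\big(C_L(\gamma)-C_L(\gamma^-)\big)=-2\oint_\gamma\theta^\top du.$$
The set $\mathcal U$ is convex with nonempty interior. Hence all these integrals vanish if and only if $\nabla_u\theta$ is symmetric on $\mathcal U$.

*1 implies 2.* By (6) and the invertibility of $I-A$, statement 1 means that $K_\psi\equiv0$. Then $\Omega\equiv0$ by (8).

*2 implies 1.* Put $v=(u,w)$, $d=p+n_w$ and $\mathcal V=\mathcal U\times\mathcal W$. Extend $\phi$ and $\lambda$ smoothly to a neighborhood of $\mathcal V$, and put $\vartheta:=(\nabla_v\phi)^\top\lambda$. We use two standard facts [17]:

- A smooth vector bundle over a convex open set has a smooth frame.
- A smooth map that is injective on a compact set, with invertible Jacobian there, is a diffeomorphism on a neighborhood of that set.

*Step 1: a target whose costate does not depend on $u$.* Fix $u_0\in\mathcal U$ and define
$$s(u,w):=\int_0^1\theta(u_0+t(u-u_0),w)^\top(u-u_0)\,dt,\qquad b:=(\nabla_w\phi)^\top\lambda-\nabla_ws.$$
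Since $\Omega=0$, we have $\nabla_us=\theta$ on $\mathcal V$. Define two maps into $\mathbb R^n$, padded with zeros:
$$\hat\phi:=(s+w^\top b,\ -b,\ u,\ w,\ 0),\qquad\hat\lambda:=(1,\ w,\ 0).$$
There is room for this because $n\ge1+n_w+d$. The map $\hat\phi$ is injective with injective Jacobian, and $\hat\lambda\ne0$. In the product $(\nabla_v\hat\phi)^\top\hat\lambda$ the derivatives of $b$ cancel, so on $\mathcal V$,
$$(\nabla_v\hat\phi)^\top\hat\lambda=(\nabla_us,\ \nabla_ws+b)=\vartheta.\tag{D.1}$$

*Step 2: transverse frames.* We construct a smooth $X(v)\in\mathbb R^{n\times(n-d)}$ near $\mathcal V$ such that $[\nabla_v\phi\ \ X]$ is invertible and $X^\top\lambda=e_1$, the first unit vector.

Start from a frame $X_0$ of the orthogonal complement of the range of $\nabla_v\phi$. For a constant $a\in\mathbb R^{n-d}$, put $X_1:=X_0-\nabla_v\phi\,\vartheta a^\top$. The matrix $[\nabla_v\phi\ \ X_1]$ is invertible, and
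$$m:=X_1^\top\lambda=X_0^\top\lambda-\|\vartheta\|^2a.$$
Where $\vartheta=0$, we have $m\ne0$ because $\lambda\ne0$. Elsewhere, $m=0$ requires $a=X_0^\top\lambda/\|\vartheta\|^2$. The right side is a smooth function of $d<n-d$ variables, so its image has measure zero. Choose $a$ outside that image.

Now obtain $X$ by multiplying $X_1$ on the right by the matrix whose columns are $m/\|m\|^2$ and a smooth frame of $m^\perp$. The same construction gives a frame $\hat X$ for $(\hat\phi,\hat\lambda)$.

*Step 3: the chart.* The maps
$$\Theta(v,\eta):=\phi(v)+X(v)\eta,\qquad\hat\Theta(v,\eta):=\hat\phi(v)+\hat X(v)\eta$$
are diffeomorphisms on a common neighborhood of $\mathcal V\times\{0\}$. Put $\psi:=\hat\Theta\circ\Theta^{-1}$. At $\phi(v)$ with $v\in\mathcal V$, (D.1) gives
$$\hat\lambda^\top\nabla\psi\,[\nabla_v\phi\ \ X]=\hat\lambda^\top[\nabla_v\hat\phi\ \ \hat X]=[\vartheta^\top\ \ e_1^\top]=\lambda^\top[\nabla_v\phi\ \ X].$$
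Hence $\lambda_\psi=\hat\lambda$ on $\mathcal V$. This does not depend on $u$, and $\mathcal U$ is the closure of its interior, so $K_\psi\equiv0$ by (7). ∎

## Appendix E. Proof of Theorem 5.1

Scaling the speeds by $w$ only rescales the gain, so let $w=1$. Put $r_j:=2j+1$.

*Step 1: the optimum.* Define
$$\ell_0:=0,\qquad\ell_j(u):=C_P(u_j)+u_j^3\ell_{j-1}(u),\qquad\ell_j^*:=\tfrac23(1-r_j^{-2}).$$
Then $\tilde J=-\ell_N$. The identity
$$C_P(s)=\tfrac23(1-s^3)-\tfrac16(1-s)^3\tag{E.1}$$
gives
$$q_j(s):=C_P(s)+\ell_{j-1}^*s^3=\tfrac23-\tfrac16(1-s)^3-\frac{2s^3}{3r_{j-1}^2}.$$
This cubic is strictly concave on $[0,1]$. Its expansion at $u_j^*=r_{j-1}/r_j$ is
$$q_j(u_j^*+e)=\ell_j^*-\frac{e^2}{r_{j-1}}+\frac{m_je^3}6,\qquad m_j:=1-\frac4{r_{j-1}^2}.\tag{E.2}$$
Put $e_j:=u_j-u_j^*$ and $\delta_j:=\ell_j^*-\ell_j(u)$. By induction,
$$\delta_j=\frac{e_j^2}{r_{j-1}}-\frac{m_je_j^3}6+u_j^3\delta_{j-1}\ge0.\tag{E.3}$$
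Thus $u^*$ maximizes every $\ell_j$, and $\nabla\ell_j(u^*)=0$. The optimal speeds are $x_j^*=r_j/r_N$, and (E.3) gives $Q=\operatorname{diag}\big(2(x_j^*)^3/r_{j-1}\big)\succ0$.

*Step 2: the lag matrix.* For $\beta=3$, the model is $z_{j-1}^+=u_j^3z_j$ with cost $-\sum_jC_P(u_j)z_j$. Its costate is $-(\ell_j(u))_j$. For general $\beta$, the transformation rule in Lemma 3.1 gives
$$(\lambda_\psi)_j=-\tfrac3\beta\,\phi_j(u)^{3-\beta}\ell_j(u).$$
By (7) and $\nabla\ell_j(u^*)=0$,
$$K_\psi=S^\top W,\qquad W=\operatorname{diag}(W_j),\qquad W_j=3(3-\beta)x_j^*\ell_j^*=\frac{2(3-\beta)}{r_N}\Big(r_j-\frac1{r_j}\Big).$$

The numbers $W_j$ are positive and increasing. The only nonzero entries of $\hat A$ are therefore $\hat A_{j-1,j}\in(0,u_j^*]$, and $\kappa\le N+\frac12$. It follows that
$$\Big\|\sum_{l\ge1}\hat A^{\,lT}\Big\|_F^2\le\sum_{l\ge1}\max\{N-lT,0\}\le\frac{N^2}{2T},$$
and the left side is zero for $T\ge N$.

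Similarly, $W^{1/2}BQ^{-1/2}$ has nonzero entries only at the positions $(j-1,j)$. Their squares are $W_{j-1}r_{j-1}/(2x_j^*)\le6N$, so $\mu_0=O(N^2)$. Theorem 3.5, with $\mu=N^{5/2}$ in part 2, yields
$$\tau(\Gamma,T)\ge\sigma-N\sqrt{\min\{T,N\}},\qquad\inf_\Gamma\tau(\Gamma,1)\le(1+o(1))\sigma+O(N^{5/2}).\tag{E.4}$$

*Step 3: the value of $\sigma$.* Let $x_0:=u_1x_1$ be the exit speed. The steady speeds $(x_0,\dots,x_{N-1})$ are smooth coordinates for $u$, and $x_N=1$. By (E.1),
$$\tilde J=-\tfrac23+\tfrac23x_0^3+\tfrac16\sum_{j=1}^N(x_j-x_{j-1})^3.$$
Let $\xi_j$ be the variation of the steady speed $x_j$ caused by $\delta u$, so that $\xi_N=0$. Since $u^*$ is a critical point,
$$\delta u^\top Q\,\delta u=\frac2{r_N}\Big(2\xi_0^2+\sum_{j=1}^N(\xi_j-\xi_{j-1})^2\Big).$$
Consequently,
$$\sigma=(3-\beta)\max_{\xi\ne0,\ \xi_N=0}\ \frac{\sum_{j=1}^N(r_j-1/r_j)\xi_j^2}{2\xi_0^2+\sum_{j=1}^N(\xi_j-\xi_{j-1})^2}.\tag{E.5}$$

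Take $\xi_j=j(N-j)$. The denominator equals $N(N^2-1)/3$. By the symmetry $j\mapsto N-j$, the numerator is at least
$$\sum_j2j\,\xi_j^2=N\sum_j\xi_j^2=N^2(N^4-1)/30.$$
Thus $\sigma\ge(3-\beta)N(N^2+1)/10$, and (12) follows from (E.4).

For (13), identify $\xi$ with the piecewise linear function on $[0,1]$ that has $\xi(0)=0$ and $\xi(r_j/r_N)=\xi_j$. The denominator in (E.5) is exactly $(2/r_N)\int_0^1\xi'^2$. If $\int_0^1\xi'^2=1$, then $|\xi|\le1$ and $|\xi(s)-\xi(t)|\le|s-t|^{1/2}$. A Riemann sum then shows that the numerator is
$$\tfrac12r_N^2\Big(\int_0^1s\,\xi(s)^2ds+o(1)\Big),$$
uniformly in $\xi$.

Over $H_0^1(0,1)$, the maximum of $\int s\xi^2/\int\xi'^2$ is $1/\Lambda$, where $\Lambda$ is the first Dirichlet eigenvalue of $-\xi''=\Lambda s\xi$. The interpolants of the smooth maximizer converge to it in $H^1$. Hence
$$\sigma=(3-\beta)\,\frac{r_N^3}4\,\big(\Lambda^{-1}+o(1)\big).$$
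The solution that vanishes at $0$ is $\sqrt s\,J_{1/3}(\frac23\sqrt\Lambda\,s^{3/2})$, so $\Lambda=9\zeta^2/4$. Together with (E.4), this proves (13). ∎

## Appendix F. Proof of Theorem 5.2

We keep the notation of Appendix E. For $\beta=3$, the dynamics and the cost are affine in $z$. The multiplier $\Lambda(z,u)$ of Appendix A therefore equals $-(\ell_j(u))_j$ at every state, and
$$(\Psi_\psi)_j=-x_j^3\big(C_P'(u_j)+3u_j^2\ell_{j-1}(u)\big)=-x_j^3\big(q_j'(u_j)-3u_j^2\delta_{j-1}\big).$$

Put $E_j:=r_je_j$, $D_j:=r_j^2\delta_j\ge0$ and $\varepsilon_j:=\max_{i\le j}|E_i|$. On $\mathcal U$ we have $E_j\le2$ and $|E_1|\le2$. By (E.2), the updated value of $E_j$ before projection is
$$\frac{r_{j-1}m_j}{4r_j}E_j^2-\frac{3r_j}{2r_{j-1}}u_j^2D_{j-1}.$$
For $j=1$, this equals $-E_1^2/4$. For $j\ge2$, we have $0<m_j<1$ and $r_j/r_{j-1}\le5/3$. Projection moves each error toward zero without changing its sign, so
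$$|E_1^+|\le\tfrac14E_1^2,\qquad-\tfrac52D_{j-1}\le E_j^+\le\tfrac14E_j^2\quad(j\ge2).\tag{F.1}$$

We claim that
$$\varepsilon_j\le\tfrac14\quad\Longrightarrow\quad D_j\le\tfrac32\varepsilon_j^2.\tag{F.2}$$
Indeed, (E.3) reads
$$r_jD_j=\Big(\frac{r_j}{r_{j-1}}-\frac{m_jE_j}6\Big)E_j^2+\frac{(r_{j-1}+E_j)^3}{r_{j-1}^2}D_{j-1}.$$
For $j=1$, this gives $3D_1\le(3+\frac18)\varepsilon_1^2$. For $j\ge2$, the first bracket is at most $41/24$, and $(r_{j-1}+\frac14)^3/r_{j-1}^2\le r_{j-1}+\frac56$. By induction,
$$r_jD_j\le\big(\tfrac32r_{j-1}+\tfrac{71}{24}\big)\varepsilon_j^2\le\tfrac32r_j\varepsilon_j^2,$$
which proves (F.2).

Combining (F.1) and (F.2) gives
$$\varepsilon_j\le\tfrac14\quad\Longrightarrow\quad\varepsilon_j^+\le\tfrac{15}4\varepsilon_j^2\le\varepsilon_j.\tag{F.3}$$

By (F.1), $\varepsilon_1(2)\le\frac14$. Suppose that $\varepsilon_{j-1}(k)\le\frac14$ for some $j\ge2$. By (F.2) and (F.3), $\frac52D_{j-1}<\frac14$ from time $k$ on. Then (F.1) and $E_j\le2$ give, in turn,
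$$|E_j(k+1)|\le2,\qquad|E_j(k+2)|\le1,\qquad|E_j(k+3)|\le\tfrac14.$$
By induction on $j$, $\varepsilon_N(3N-1)\le\frac14$.

Finally, (F.3) gives $\frac{15}4\varepsilon_N(3N-1+l)\le(15/16)^{2^l}$ for all $l\ge0$. Take $l=k+4$, and use $(15/16)^{16}<\frac12$ and $|e_j|\le|E_j|$. ∎
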